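# The Cost of Optimizing a High-Dimensional Squared Exponential Gaussian Process with First and Second Derivatives

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast exact gradients and Hessians can drive an optimizer on the standard model of Bayesian optimization in high dimension. The objective $f$ is the centred Gaussian process on $\mathbb R^d$ with covariance $d^{-1}\exp(-|x-y|^2/2)$. We let $d\to\infty$ with the number of evaluations fixed, and require the output to lie in a ball of arbitrary fixed radius.

Consider any algorithm that makes $n$ rounds of evaluations, with any fixed number of full Hessians per round and unlimited computation. With probability tending to one, its output has gradient norm at least $8^{-n-3}$, and a positive fraction of its Hessian eigenvalues are negative, extending down to about $-(n+3)^{-2}$ or below. Hence in this regime no second-order method converges superlinearly or finds a positive definite Hessian.

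We construct a sequential algorithm matching both bounds up to constant factors in $n$. Reaching gradient norm $\epsilon$, with all but $o(d)$ Hessian eigenvalues at least $-\gamma$, therefore takes $\Theta(\gamma^{-1/2}+\log(1/\epsilon))$ evaluations.

*Keywords:* Average-case complexity; Free probability; Gaussian derivative process; Marginal stability; Newton's method; Second-order oracle.

## 1 Introduction

Second derivatives serve two purposes in optimization: they identify local minima, and they give Newton's method its quadratic convergence. Both statements are local. Neither says how many evaluations a typical nonconvex function of many variables requires.

Roy and Bhattacharya (2020) model an objective whose first and second derivatives are available by a Gaussian process with squared exponential correlation. They then sample a posterior for its optima, confined to the set where the gradient is small and the Hessian is positive definite. The method is accurate in low dimension, but in dimensions 50 and 100 it leaves large gradients. They attribute this to the difficulty of exploring that set, and suggest a better sampler. This raises a question about the model itself. If the objective really is a draw from a high-dimensional Gaussian process, how closely can *any* method approach that set with $n$ evaluations of the gradient and Hessian?

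In this article we answer the question for the centred process, as $d\to\infty$ with $n$ fixed and with the output in a ball of fixed radius. Call $x$ an *$(\epsilon,\gamma)$-minimum* if $|\nabla f(x)|\le\epsilon$ and at most $\sqrt d$ eigenvalues of $\nabla^2f(x)$ lie below $-\gamma$. We prove that the number of evaluations needed to find one is
$$\Theta\big(\gamma^{-1/2}+\log(1/\epsilon)\big).$$
The lower bound holds for every measurable algorithm, even one that evaluates many Hessians in parallel. It shows that the best dimension-free convergence is exactly linear, and that a positive definite Hessian is never reached.

The main obstacle is that a Hessian holds $d(d+1)/2$ numbers, so an algorithm may choose directions that are very atypical for it. We use norm convergence of random matrices to replace an arbitrary algorithm by a triangular operator model. In that model the gradient norm controls the distance between an explicit quadratic and an analytic function on the unit disc. The quadratic vanishes on the unit circle, while each round can shrink the analytic function by at most a factor of four.

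In the worst case over functions with Lipschitz Hessian, cubic regularization needs $O(\epsilon^{-3/2}+\gamma^{-3})$ evaluations (Nesterov and Polyak, 2006), and the power of $\epsilon$ is optimal (Carmon et al., 2020). For Gaussian fields, Bray and Dean (2007) and Auffinger and Zeng (2022) count critical points by index. Benning and Döring (2026) show that gradient span algorithms have deterministic limits on our model. For spherical spin glasses, Subag (2021) and El Alaoui, Montanari and Sellke (2021) reach a threshold energy by orthogonal increments, an idea our algorithm borrows. Huang and Sellke (2025a) prove that Lipschitz algorithms cannot pass the threshold. Huang and Sellke (2025b) show that Langevin dynamics does not find stable optima, and we follow them in allowing a few exceptional eigenvalues. These works do not give optimal rates for a Hessian oracle.

Section 2 expands the process along an adaptive design, and Section 3 passes to the limit. Section 4 proves the lower bounds and Section 5 gives the algorithm. Section 6 combines them, and Section 7 concludes.

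## 2 The Gaussian derivative process under adaptive evaluations

### 2.1 The objective function

Put $k_x(y)=\exp(-|x-y|^2/2)$. The objective $f$ is the centred Gaussian process on $\mathbb R^d$ with $\operatorname{Cov}(f(x),f(y))=d^{-1}k_x(y)$, so that $E|\nabla f(x)|^2=1$.

For a real Hilbert space $\mathcal K$, the reproducing kernel Hilbert space $\mathcal H(\mathcal K)$ of $k$ consists of the functions
$$\psi(y)=e^{-|y|^2/2}\sum_{i\ge0}\frac{\langle A_i,y^{\otimes i}\rangle}{\sqrt{i!}},\qquad \|\psi\|^2=\sum_i\|A_i\|^2<\infty,$$
where the $A_i$ are symmetric Hilbert–Schmidt tensors. When we speak of the degree of $\psi$, or of the variables on which it depends, we mean those of this power series. Translations act unitarily, so
$$|\psi(x)|^2+|\nabla\psi(x)|^2\le\|\psi\|^2.\tag{2.1}$$

Let $h_\beta(y)=y^\beta/\sqrt{\beta!}$. In any orthonormal coordinates, the functions $e^{-|y|^2/2}h_\beta$ form an orthonormal basis of $\mathcal H(\mathbb R^d)$, and $f$ is their sum with independent $N(0,1/d)$ coefficients. A *GOE matrix* is a symmetric matrix with independent centred Gaussian entries, of variance $1/d$ above the diagonal and $2/d$ on it.

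### 2.2 Algorithms and their data

An *$(n,q,R)$-algorithm* runs for $n$ rounds. In each round it chooses $q$ points and receives $f$, $\nabla f$ and $\nabla^2f$ at each of them. It then outputs any point $\hat x$ with $|\hat x|\le R$. Its choices are measurable functions of earlier answers and of an independent seed. The algorithm may depend on $d$, but $n,q,R$ do not. All limits are as $d\to\infty$.

Put $N=n+1$, and regard $\hat x$ as chosen in round $N$. Choose orthonormal vectors $b_1,\dots,b_{Nq}$ round by round, so that $F_j=\operatorname{span}(b_1,\dots,b_{jq})$ contains the points of the first $j$ rounds. Set $F_0=\{0\}$.

At *stage* $j=0,\dots,N$ we reveal the value, gradient and Hessian of $f$ at every point of $F_j$. This includes everything the algorithm learns in round $j$. The vectors $b_1,\dots,b_{jq}$ are determined before stage $j$.

### 2.3 Expansion in the adaptive basis

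From now on $h_\beta$ is a monomial in the $Nq$ coordinates $\langle b_i,y\rangle$. Its *level* $j(\beta)$ is the least $j$ such that it involves only coordinates of $F_j$. Its *top degree* is its degree in the coordinates of $F_{j(\beta)}\ominus F_{j(\beta)-1}$. By convention, $\beta=0$ has top degree 3. Let $Q_\beta$ be the projection onto $F_{j(\beta)}^\perp$.

**Lemma 1.** *On an enlarged probability space,*
$$e^{|y|^2/2}f(y)=\sum_\beta h_\beta(y)\Big\{c_\beta+\langle\xi_\beta,Q_\beta y\rangle+\tfrac12\langle Q_\beta y,W_\beta Q_\beta y\rangle\Big\}+\rho(y),\tag{2.2}$$
*where $\rho$ and its first two derivatives vanish on $F_N$, and the coefficients are as follows.*

- *Each $W_\beta$ is a GOE matrix.*
- *$\xi_\beta\sim N(0,I/d)$ if the top degree is at least 2, and $\xi_\beta=0$ otherwise.*
- *$c_\beta\sim N(0,1/d)$ if the top degree is at least 3, and $c_\beta=0$ otherwise.*

*They are mutually independent, and those of level $j$ are independent of everything determined before stage $j$.*

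**Proof.** After stage $j$ we know exactly the projection of $f$ onto $\mathcal P_j$, the space of series of degree at most two in the variables of $F_j^\perp$. By induction, given stage $j-1$, the rest of $f$ has independent $N(0,1/d)$ coefficients in any orthonormal basis of $\mathcal P_{j-1}^\perp$ chosen from that information.

The space $\mathcal P_j\ominus\mathcal P_{j-1}$ is spanned by products of an $h_\beta$ of level $j$ with a monomial of degree $i\le2$ on $F_j^\perp$, where $i$ plus the top degree is at least 3. The coefficients for $i=0,1,2$ give $c_\beta$, $Q_\beta\xi_\beta$ and $Q_\beta W_\beta Q_\beta$. Complete the last two with independent Gaussian entries. ∎

### 2.4 The Hessian at the output

**Lemma 2.** *The empirical spectral distribution of $\nabla^2f(\hat x)+f(\hat x)I$ converges in probability to the semicircle law on $[-2,2]$. For every $\eta>0$, with probability tending to one, at most $Nq$ of its eigenvalues lie below $-2-\eta$.*

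**Proof.** By (2.2), for $x\in F_N$ the compression of $\nabla^2f(x)+f(x)I$ to $F_N^\perp$ equals that of
$$W(x)=e^{-|x|^2/2}\sum_\beta h_\beta(x)W_\beta.$$
For fixed coordinates of $x$ this is a GOE matrix, because $\sum_\beta h_\beta(x)^2=e^{|x|^2}$. On the ball of radius $R$ in $\mathbb R^{Nq}$, the map $x\mapsto W(x)$ has an operator norm Lipschitz constant of bounded expectation. A finite net therefore makes the semicircle law and the limit $\|W(x)\|\to2$ uniform on that ball. Cauchy interlacing completes the proof. ∎

## 3 The high-dimensional limit of an arbitrary algorithm

### 3.1 Layered models

A *model with $M$ layers* consists of real Hilbert spaces $\{0\}=\mathcal K_0\subseteq\dots\subseteq\mathcal K_M=\mathcal K$ with projections $P_j$, a linear map $J:\mathcal K\to\mathcal H(\mathcal K)$, and a point $x\in\mathcal K$, satisfying three conditions.

- **(M1)** $\|J\|\le1$.
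- **(M2)** For $v\in\mathcal K_j$, the function $Jv$ depends only on $P_jy$ and has degree at most one in $(P_j-P_{j-1})y$.
- **(M3)** $JJ^*k_x=k_x$.

Its objective is $m(y)=(Jy)(y)$. Let $\mathcal S_M\subset\mathbb R^2$ be the set of pairs $(m(x),|\nabla m(x)|)$ arising from such models.

### 3.2 Facts from free probability

Let $l_\beta$ be the creation operators on the full Fock space, so that $l_\beta^*l_{\beta'}=1\{\beta=\beta'\}I$. Let $s_\beta=l_\beta+l_\beta^*$, and let $\tau$ be the vacuum trace. For words $w$ in the letters $\beta$, the Wick polynomials are defined by $U_\emptyset=1$ and
$$s_\beta U_w=U_{\beta w}+1\{w=\beta w'\}\,U_{w'}.\tag{3.1}$$
They form a $\tau$-orthonormal basis of the polynomials, and
$$U_w^*U_{w'}=\sum_{w=cw_1,\ w'=cw_1'}U_{\bar w_1w_1'},\tag{3.2}$$
where the sum is over common prefixes $c$ and the bar reverses a word (Biane and Speicher, 1998). We also use two published theorems.

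- **(F1)** For independent GOE matrices and every noncommutative polynomial $P$, we have $d^{-1}\operatorname{tr}P(W)\to\tau(P(s))$ and $\|P(W)\|\to\|P(s)\|$ in probability (Schultz, 2005, following Haagerup and Thorbjørnsen, 2005).
- **(F2)** If $\mathcal A$ is a $C^*$-subalgebra of $\mathcal B$, every representation of $\mathcal A$ is the restriction, to an $\mathcal A$-invariant subspace, of a representation of $\mathcal B$ (Dixmier, 1977, Proposition 2.10.2).

### 3.3 Reduction to a layered model

**Theorem 3.** *For every sequence of $(n,q,R)$-algorithms, the distance from $(f(\hat x),|\nabla f(\hat x)|)$ to $\mathcal S_{n+2}$ tends to zero in probability.*

**Proof.** *Step 1: limiting orthogonality.* Fix a stage $j$. Call letters of level $j$ *new* and those of lower level *old*. An *old vector* is a product of old matrices applied to an old $\xi_\beta$ or to one of $b_1,\dots,b_{jq}$.

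Let $v,v'$ be old vectors, let $w$ be a word in old and new letters, and let $\xi_\beta,\xi_{\beta'}$ be new and nonzero. Then, in probability,
$$\langle v',U_w(W)v\rangle\to0\quad\text{if $w$ contains a new letter},\tag{3.3}$$
$$\langle\xi_\beta,U_w(W)v\rangle\to0,\qquad\langle\xi_\beta,U_w(W)\xi_{\beta'}\rangle\to1\{w=\emptyset,\ \beta=\beta'\}.\tag{3.4}$$
The limits (3.4) follow from independence and (F1).

For (3.3), let $\mathsf E$ be the $\tau$-orthogonal projection onto polynomials in the old letters. It annihilates $U_w$, so it suffices to prove that $\langle v',(P-\mathsf EP)(W)v\rangle\to0$ for monomials $P$. Write $P=As_\beta Y$, with $A$ old and $\beta$ new. Conditionally on the past, Gaussian integration by parts gives
$$E\langle v',AW_\beta Yv\rangle=\sum_{Y=Y_1s_\beta Y_2}E\big[d^{-1}\operatorname{tr}(Y_1)\,\langle v',AY_2v\rangle\big]+O_P(1/d).$$
The conditional variance of $\langle v',P(W)v\rangle$ is $O_P(1/d)$, by the Poincaré inequality. The semicircular identity $\tau(s_\beta Z)=\sum_{Z=Z_1s_\beta Z_2}\tau(Z_1)\tau(Z_2)$, tested against old polynomials, gives the matching recursion
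$$\mathsf E(As_\beta Y)=\sum_{Y=Y_1s_\beta Y_2}\tau(Y_1)\,\mathsf E(AY_2).$$
Induction on the degree proves (3.3).

*Step 2: a deterministic limit.* Suppose that, along a subsequence, the distance exceeds some $\eta>0$ with probability at least $\eta$. The sum $Z=\sum_\beta2^{-|\beta|}(|c_\beta|+|\xi_\beta|+\|W_\beta\|)$ has bounded expectation. By a diagonal argument, select one outcome for each $d$ in a further subsequence so that:

- the distance exceeds $\eta$, and $Z$ stays bounded;
- every $c_\beta$ tends to zero;
- the countably many limits in (3.3), (3.4) and (F1), with rational coefficients, all hold.

Take the Hilbert space ultraproduct of the spaces $\mathbb R^d$, keeping the names $W_\beta,\xi_\beta,b_i,F_j,Q_\beta$ for the limits. Let $x\in F_N$ be the limit of $\hat x$. The bound on $Z$ makes the series in (2.2) and its gradient converge uniformly in $d$ at $\hat x$. Thus the limits of $f(\hat x)$ and $\nabla f(\hat x)$ are $m(x)$ and $\nabla m(x)$, where
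$$m(y)=e^{-|y|^2/2}\sum_\beta h_\beta(y)\Big\{\langle\xi_\beta,Q_\beta y\rangle+\tfrac12\langle Q_\beta y,W_\beta Q_\beta y\rangle\Big\}.\tag{3.5}$$
It remains to realize these two quantities in a layered model.

*Step 3: splitting the matrices.* Put $\mathcal L_{-1}=\{0\}$ and $F_{N+1}=F_N$. Let $\mathcal L_j$ be the smallest closed subspace that contains $F_{j+1}$ and the $\xi_\beta$ of level at most $j$, and is invariant under the $W_\beta$ of level at most $j$.

We construct spaces $\hat{\mathcal L}_j\supseteq\mathcal L_j$ inductively. On $\hat{\mathcal L}_j$ we construct isometries $L_\beta$, for $j(\beta)\le j$, with the following properties:

- their ranges are orthogonal to each other and to all the $\xi_\beta$;
- $L_\beta+L_\beta^*=W_\beta$ on $\mathcal L_j$;
- for $i\le j$, the operator $L_\beta^*$ preserves $\hat{\mathcal L}_i$;
- for $i<j(\beta)$, we have $L_\beta^*\hat{\mathcal L}_i=\{0\}$ and $\xi_\beta\perp\hat{\mathcal L}_i$.

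Let $\mathcal T_j$ be the closed span of two families. The first consists of the vectors $U_w(W)v$, where $v\in\mathcal L_{j-1}$ and $w$ ends in a new letter. The second consists of the vectors $U_w(W)\xi_\beta$, where $\xi_\beta$ is new and nonzero and $w$ is any word in old and new letters.

By (3.2)–(3.4), $\mathcal T_j$ is orthogonal to $\mathcal L_{j-1}$. It is the orthogonal sum of one isometric copy $w\otimes\mathcal L_{j-1}$ for each word of the first family, and one line through the unit vector $w\otimes\xi_\beta$ for each pair of the second. By (3.1), $\mathcal L_{j-1}\oplus\mathcal T_j$ is invariant under the old and new $W_\beta$. Hence so is its orthogonal complement $\mathcal R_j$ in $\mathcal L_j$.

Enlarge $\mathcal T_j$ to $\hat{\mathcal T}_j$ by replacing each $w\otimes\mathcal L_{j-1}$ with $w\otimes\hat{\mathcal L}_{j-1}$. By (F1), the map $s_\beta\mapsto W_\beta$ defines a representation of $C^*(s_\beta:j(\beta)\le j)$ on the complexification of $\mathcal R_j$. By (F2), it extends to a unital representation $\pi$ of $C^*(l_\beta:j(\beta)\le j)$ on a larger space $\hat{\mathcal R}_j$, which we regard as a real Hilbert space.

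Set $\hat{\mathcal L}_j=\hat{\mathcal L}_{j-1}\oplus\hat{\mathcal T}_j\oplus\hat{\mathcal R}_j$, and define $L_\beta$ on each summand.

- On $\hat{\mathcal L}_{j-1}$, it keeps its previous meaning if $\beta$ is old, and sends $v$ to $\beta\otimes v$ if $\beta$ is new.
- On $\hat{\mathcal T}_j$, it prefixes the letter $\beta$ to the word.
- On $\hat{\mathcal R}_j$, it equals $\pi(l_\beta)$.

The four properties follow from the construction and (3.1).

*Step 4: the model.* Set $\mathcal K_{j+1}=\hat{\mathcal L}_j$ for $0\le j\le N$, which gives $n+2$ layers. Define
$$(Jv)(y)=e^{-|y|^2/2}\sum_\beta h_\beta(y)\big\{\langle\xi_\beta,v\rangle+\langle Q_\beta L_\beta^*v,y\rangle\big\}.$$
Consider the series $h_\beta$ of top degree at least 2, and the spaces $\{h_\beta\langle v,\cdot\rangle:v\perp F_{j(\beta)}\}$. They are mutually orthogonal, as one sees by comparing degrees in the variables of $F_{j(\beta)}^\perp$. The adjoint $J^*$ sends $h_\beta$ to $\xi_\beta$ and $h_\beta\langle v,\cdot\rangle$ to $L_\beta v$, and it vanishes on the orthogonal complement of their span. It is therefore a partial isometry, which gives (M1).

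Its initial space contains every $h_\beta$, since a monomial of top degree one has the form $h_{\beta'}\langle b_i,\cdot\rangle$ with $b_i\perp F_{j(\beta')}$. It therefore contains $k_x$, which gives (M3). The last two properties in Step 3, together with $F_j\subseteq\hat{\mathcal L}_{j-1}$, give (M2).

Finally, $\xi_\beta\perp F_{j(\beta)}$ and $L_\beta^*F_{j(\beta)}=\{0\}$. So $(Jy)(y)$ equals (3.5) with $L_\beta+L_\beta^*$ in place of $W_\beta$. At $x$, the value and gradient of (3.5) apply these operators only to vectors of $F_N$, where they agree. The limiting pair thus lies in $\mathcal S_{n+2}$, a contradiction. ∎

## 4 Limits on the rate of convergence

Fix a model with $M$ layers, and put
$$z=J^*k_x,\qquad Sv=\nabla(Jv)(x),\qquad a_j=(P_j-P_{j-1})x,\qquad p_j=e^{-|x-P_{j-1}x|^2/2}.$$
Then $(Jv)(x)=\langle z,v\rangle$. By (M3), (2.1) and the product rule,
$$|z|=1,\qquad Sz=0,\qquad m(x)=\langle z,x\rangle,\qquad\nabla m(x)=z+Sx,\tag{4.1}$$
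$$|\langle z,v\rangle|^2+|Sv|^2\le|v|^2.\tag{4.2}$$
All linear maps are extended complex-linearly when needed.

**Lemma 4.** *There are linear maps $\psi_0:\mathcal K_j\to\mathbb R$ and $\Lambda:\mathcal K_j\to\mathcal K_j\ominus\mathcal K_{j-1}$, with $\Lambda=0$ on $\mathcal K_{j-1}$, such that for $v\in\mathcal K_j$,*
$$\langle z,v\rangle=p_j\big(\psi_0(v)+\langle a_j,\Lambda v\rangle\big),\tag{4.3}$$
$$(P_j-P_{j-1})Sv=p_j\Lambda v-\langle z,v\rangle a_j,\tag{4.4}$$
$$|\psi_0(v)|^2+|\Lambda v|^2+|P_{j-1}Sv|^2\le|v|^2.\tag{4.5}$$

**Proof.** Write $y'=P_{j-1}y$ and $y''=(P_j-P_{j-1})y$. By (M2),
$$(Jv)(P_{j-1}x+y)=e^{-|y|^2/2}\big\{\psi_0+\langle\psi_1,y''\rangle+\langle\psi_2,y'\rangle+\langle\psi_3y'',y'\rangle+O(|y'|^2)\big\}.$$
Translation is unitary, so $|\psi_0|^2+|\psi_1|^2+|\psi_2|^2+\|\psi_3\|_{HS}^2\le|v|^2$.

Set $\Lambda v=\psi_1$. Evaluating and differentiating at $y=x-P_{j-1}x$ gives (4.3), (4.4) and $P_{j-1}Sv=p_j(\psi_2+\psi_3a_j)$. Now (4.5) follows from the Cauchy–Schwarz inequality and $p_j^2(1+|a_j|^2)\le1$. ∎

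**Theorem 5.** *In every model with $M$ layers, $|m(x)|\le2-\frac32(M+1)^{-2}$.*

**Proof.** Let $t_j=|a_j|^2$ and $z_j=|(P_j-P_{j-1})z|$, and put $p_0=0$ and $p_{M+1}=1$. Then $p_{j+1}=p_je^{t_j/2}$ for $j\ge1$. By (4.3) and (4.5),
$$\sum_{i\le j}z_i^2\le p_j^2(1+t_j).$$
Define
$$\sigma_j^2=p_j^2-\sum_{i<j}z_i^2\ge0,\qquad\Psi_j=\sum_{i<j}z_i\sqrt{t_i}+\frac{\sigma_j^2}{2p_j}.$$
Then $\Psi_1=p_1/2$ and $|m(x)|\le\Psi_{M+1}$. The slack $e_j=\sigma_j^2+p_j^2t_j-z_j^2$ is nonnegative, and
$$\Psi_{j+1}-\Psi_j=z_j\sqrt{t_j}-\frac{z_j^2}{2p_j}+\frac{p_jt_j}2+\frac{p_{j+1}^2-p_j^2(1+t_j)}{2p_{j+1}}-\frac{e_j}2\Big(\frac1{p_j}-\frac1{p_{j+1}}\Big).$$
Drop the last term and maximize over $z_j$. This gives
$$\Psi_{j+1}-\Psi_j\le2(p_{j+1}-p_j)-p_jH(t_j/2),\qquad H(s)=\tfrac32e^s-2-2s+(\tfrac12+s)e^{-s}.$$

Let $G(s)=(e^{s/3}-1)^3$. Both $H$ and $G$ vanish at zero together with their first derivatives. For $s\ge0$,
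$$H''(s)=3\sinh s+se^{-s}\ge\tfrac32(e^s-1)\ge\tfrac32G''(s).$$
Hence $p_jH(t_j/2)\ge\frac32(p_{j+1}^{1/3}-p_j^{1/3})^3$. Summing over $j$,
$$|m(x)|\le2-\frac32\sum_{j=0}^M\big(p_{j+1}^{1/3}-p_j^{1/3}\big)^3.$$
The $M+1$ increments add up to one, so convexity finishes the proof. ∎

**Theorem 6.** *In every model with $M$ layers, $|\nabla m(x)|\ge8^{-M}/4$.*

**Proof.** Fix a complex number $\lambda$ with $|\lambda|<1$. Since $\|S\|\le1$, there is a unique $v_j$ in the complexification of $\mathcal K_j$ with $(I-\lambda P_jS)v_j=P_jx$. Put
$$D_j=1-\lambda\langle z,v_j\rangle,\qquad D_0=1.$$
We first show that $|D_{j-1}|\le4|D_j|$.

If $a_j=0$, then (4.4) gives $v_j=v_{j-1}$, and there is nothing to prove. Otherwise write $a=a_j$ and $p=p_j<1$. Solve successively
$$w=a+\lambda p\Lambda w,\qquad w'=\lambda P_{j-1}S(w+w'),$$
with $w$ in layer $j$ and $w'$ in $\mathcal K_{j-1}$. Put $\zeta=\langle z,w+w'\rangle$. By (4.4),
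$$(I-\lambda P_jS)(w+w')=(1+\lambda\zeta)a,\qquad(I-\lambda P_jS)v_{j-1}=P_jx-D_{j-1}a.$$
Therefore $(1+\lambda\zeta)(v_j-v_{j-1})=D_{j-1}(w+w')$. Pairing with $z$ yields
$$D_{j-1}=(1+\lambda\zeta)D_j.\tag{4.6}$$

To bound $\zeta$, apply (4.5) to $w+w'$. Since $|w'|\le|P_{j-1}S(w+w')|$, writing $\psi_0=\psi_0(w+w')$ we obtain
$$|\psi_0|^2+|\Lambda w|^2\le|w|^2\le(|a|+p|\Lambda w|)^2.$$
This implies $|\Lambda w|\le|a|/(1-p)$ and $|\psi_0|^2\le|a|^2/(1-p^2)$. Let $T=|x-P_{j-1}x|^2$, so that $T\ge|a|^2$ and $p=e^{-T/2}$. By (4.3),
$$|\zeta|\le\Big(\frac T{e^T-1}\Big)^{1/2}+\frac T{e^{T/2}-1}\le3.$$
With (4.6), this proves the claim. Hence $|D_M|\ge4^{-M}$ throughout the disc.

Now put $r=\nabla m(x)$ and $\mu=m(x)$. Expand $v_M=\sum_i\lambda^iS^ix$, and use $Sx=r-z$ and $Sz=0$. This gives
$$D_M=1-\mu\lambda+\lambda^2-\lambda^2\sum_{i\ge0}\lambda^i\langle z,S^ir\rangle.\tag{4.7}$$
Telescoping (4.2) gives $\sum_i\langle z,S^ir\rangle^2\le|r|^2$. So the series in (4.7) has modulus at most $|r|(1-|\lambda|^2)^{-1/2}$.

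By Theorem 5, $\mu=2\cos\theta$ for some real $\theta$. At $\lambda=(1-s)e^{i\theta}$ with $0<s<1$,
$$|1-\mu\lambda+\lambda^2|=|1-\lambda e^{-i\theta}|\,|1-\lambda e^{i\theta}|\le2s.$$
Thus $4^{-M}\le2s+|r|s^{-1/2}$. Taking $s=4^{-M-1}$ proves the theorem. ∎

Theorems 3, 5 and 6, with $M=n+2$, give the main lower bound.

**Theorem 7.** *Fix $n,q,R$. For every sequence of $(n,q,R)$-algorithms, with probability tending to one,*
$$|f(\hat x)|\le2-(n+3)^{-2}\qquad\text{and}\qquad|\nabla f(\hat x)|\ge8^{-n-3}.$$

**Remark 8.** For fixed $d$, Newton's method converges quadratically near a nondegenerate stationary point. Theorem 7 shows that, for outputs in a fixed ball, the start of that phase is pushed beyond every fixed number of rounds as $d$ grows.

The function $D_M$ plays the role of a reciprocal perturbation determinant, and (4.6) is a Schur complement identity. Both devices are familiar from the theory of contractions (Sz.-Nagy and Foias, 1970).

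## 5 An algorithm attaining both rates

### 5.1 From a deterministic construction to an algorithm

Let $E_i$ be the span of the first $i$ standard basis vectors of $\mathbb R^L$, and write $\partial_wk_u=\langle w,\cdot-u\rangle k_u$. The next lemma uses Gaussian conditioning in the manner of Bolthausen (2014) and Benning and Döring (2026).

**Lemma 9.** *For $i=1,\dots,L$, let $\phi_i$ be a linear combination of functions $k_u$ and $\partial_wk_u$ with $u,w\in E_{i-1}$. Suppose that the nonzero $\phi_i$ are orthonormal, and that $k_x$ lies in their span for some $x\in\mathbb R^L$. Put $m(y)=\sum_i\phi_i(y)y_i$.*

*Then a deterministic sequential algorithm, making one evaluation for each distinct point $u$ that occurs, outputs $\hat x$ with $|\hat x|=|x|$ and*
$$f(\hat x)\to m(x),\qquad|\nabla f(\hat x)|\to|\nabla m(x)|\qquad\text{in probability}.$$

**Proof.** We embed the basis vectors in $\mathbb R^d$ one at a time. Suppose $E_{i-1}$ has been embedded. In the expression for $\phi_i$, replace $k_u$ by $\nabla f(u)$ and $\partial_wk_u$ by $\nabla^2f(u)w$. Let $\zeta_i$ be the projection of the resulting vector onto $E_{i-1}^\perp$, and take $\zeta_i/|\zeta_i|$ as the next basis vector. If $\phi_i=0$, take a unit vector of $E_{i-1}^\perp$ by any measurable rule.

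For $v\perp E_{i-1}$, the functional $f\mapsto\langle v,\zeta_i\rangle$ is represented in $\mathcal H(\mathbb R^d)$ by $\phi_i\langle v,\cdot\rangle$. For different $i$ these spaces of representers are orthogonal. Indeed, for $i<i'$, the part of $v$ in $E_{i'-1}$ gives a function of degree zero on $E_{i'-1}^\perp$, and the remaining part contributes a multiple of $\langle\phi_i,\phi_{i'}\rangle=0$.

So, given its predecessors, each nonzero $\zeta_i$ is $N(0,I/d)$ on $E_{i-1}^\perp$, and $|\zeta_i|\to1$. Given all the $\zeta_i$, the process $f$ has mean $\sum_i\phi_i\langle\zeta_i,\cdot\rangle$, and its covariance is dominated by the prior covariance.

Let $\hat x$ be the image of $x$. The value and the $L$ derivatives along $E_L$ at $\hat x$ have conditional variance at most $1/d$. The derivatives orthogonal to $E_L$ have conditional variance zero, because $k_x$ lies in the span of the $\phi_i$. ∎

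### 5.2 One step of the construction

We add coordinates in blocks. After block $j$ we have a function $m_j=\sum_i\phi_iy_i$ and a point $x_j=x_{j-1}+a_j$, where $a_j$ lies in block $j$. Write
$$t_j=|a_j|^2,\qquad v_j=m_j(x_j),\qquad g_j=\nabla m_j(x_j).$$
Let $r_j$ be the part of $g_j$ in the blocks before $j$.

Block 0 is a single coordinate with function $k_0$, and $x_0=0$. Every later block consists of *chains*. In a chain of block $j+1$ with coordinates $y_1,\dots,y_\ell$, the first coordinate has a specified *starting function*, and coordinate $i+1$ has the function $k_{x_j}y_i$. The displacement $a_{j+1}$ always vanishes on the last coordinate of each chain.

Block 1 is one chain of length two with starting function zero, and $a_1=(1/8,0)$. For $j\ge1$, block $j+1$ has three chains of length $\ell$, with starting functions $\chi_j$, $\omega_j$ and $0$, where
$$\chi_j=\frac{k_{x_j}-e^{-t_j/2}k_{x_{j-1}}(1+\langle a_j,\cdot\rangle)}{\nu_j},\qquad\nu_j^2=1-(1+t_j)e^{-t_j},$$
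$$\omega_j=\frac{\partial_wk_{x_j}-e^{-t_j/2}\partial_wk_{x_{j-1}}}{\sigma_j},\qquad\sigma_j^2=1-e^{-t_j}.$$
Here $w=-r_j/|r_j|$. If $r_j=0$, we take for $w$ any unit vector in the blocks before $j$.

The first chain cancels the new gradient created by the previous move. The second reduces the old gradient $r_j$. The third makes up the length of the move.

These functions meet the conditions of Lemma 9. To see this, use $k_{x_j}=e^{-t_j/2}k_{x_{j-1}}e^{\langle a_j,\cdot\rangle}$ and compare the three kinds of functions that involve block $j$ and no later block.

- The chain functions of block $j$ are $k_{x_{j-1}}$ times a term of degree one in block $j$.
- The function $\chi_j$ is $k_{x_{j-1}}$ times terms of degree at least two in block $j$.
- The function $\omega_j$ is $\partial_wk_{x_{j-1}}$ times terms of positive degree in block $j$.

All earlier functions have degree zero in block $j$, and $\partial_wk_{x_{j-1}}\perp k_{x_{j-1}}$. So the nonzero functions are orthogonal, and $\nu_j,\sigma_j$ normalize them. By induction, $k_{x_j}$ lies in their span once $\chi_j$ is included. Direct computation gives
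$$\chi_j(x_j)=\nu_j,\qquad\nabla\chi_j(x_j)=\frac{t_je^{-t_j}}{\nu_j}a_j,\qquad\omega_j(x_j)=0,\qquad\nabla\omega_j(x_j)=\sigma_jw.\tag{5.1}$$

We now choose the displacement $a=a_{j+1}$. Fix a target $u_*\in(-2,2)$, and put
$$\Delta=2-|u_*|,\qquad\kappa_\ell=\frac{\sqrt\Delta+1/\ell}{\ell},\qquad\delta_\ell=\frac{\kappa_\ell}{\sqrt\ell}.$$
A step has a *scale* $\ell\ge8$, equal to the previous scale or twice it; block 1 counts as scale 8. It also has a parameter $u=u_{j+1}=2\cos\theta$, with $\theta\in(0,\pi)$ and $|u-u_*|\le\Delta/2$. Thus $\sin\theta$ is within absolute constant factors of $\sqrt\Delta$. Below, $c$, $C$ and the $O$-constants are absolute.

Fix smooth functions $\eta,\tilde\eta:[0,\infty)\to[0,1]$ that vanish on $[1,\infty)$, with $\eta=1$ on $[0,\frac12]$, $\tilde\eta=0$ on $[0,\frac14]$ and $\tilde\eta=1$ on $[\frac12,\frac34]$. On the three chains, the $i$-th coordinates of $a$ are
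$$\nu_j\cos(i\theta)\,\eta(i/\ell),\qquad B\,\frac{\sin i\theta}{\sin\theta}\,\eta(i/\ell),\qquad A\cos(i\theta+\varphi)\,\tilde\eta(i/\ell).\tag{5.2}$$
We arrange that $t=|a|^2=1/(8\ell)$, as follows.

- Since $\nu_j^2\le t_j^2/2\le2t^2$, the first chain has squared norm at most $t/4$.
- Take $B=\min(c_0\kappa_\ell,|r_j|/\sigma_j)$. Since $|\sin i\theta/\sin\theta|\le\min(i,1/\sin\theta)$, a small absolute $c_0$ makes the squared norm of the second chain at most $t/4$.
- For one of $\varphi=0,\pi/2$, the third chain has squared norm at least $cA^2\ell$. Choose this $\varphi$, and then $A=O(1/\ell)$ so that the total is $t$.

Let $\mathsf A$ be the adjacency matrix of the three chains, and let $e$ be the first basis vector of the first chain. Define the defect
$$\varrho_{j+1}=\mathsf Aa+\nu_je-ua.$$

**Lemma 10.** *For $j\ge1$ we have $|\varrho_{j+1}|\le C\delta_\ell$ and*
$$v_{j+1}-u=e^{-t/2}(v_j-u)+\frac u8(t_j^2-t^2)+O(\kappa_\ell/\ell).\tag{5.3}$$
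*For $j\ge2$,*
$$|r_{j+1}|^2\le(|r_j|-c\delta_\ell)_+^2+C\delta_\ell^2+\frac C\ell\big(|u_j-v_j|+|u_{j+1}-u_j|\big)^2.\tag{5.4}$$

**Proof.** Each sequence in (5.2) has the form $s_i\eta_i$, where $\eta_i$ is the cutoff and $s_{i+1}+s_{i-1}=us_i$. Its value at $i=0$ is $\nu_j$ for the first chain and zero for the others. For $i\le\ell+1$ we have $|s_i|\le C/\ell$ and $|s_{i+1}-s_{i-1}|\le C\kappa_\ell$. The entries of the defect are therefore
$$(s_{i+1}-s_{i-1})(\eta_{i+1}-\eta_i)+s_{i-1}(\eta_{i+1}-2\eta_i+\eta_{i-1})=O(\kappa_\ell/\ell),$$
which proves the first claim.

For $y$ in the old blocks and $\mathbf y$ in the new block,
$$m_{j+1}(y+\mathbf y)=e^{-|\mathbf y|^2/2}\Big\{m_j(y)+\chi_j(y)\mathbf y^{(1)}_1+\omega_j(y)\mathbf y^{(2)}_1+\tfrac12k_{x_j}(y)\langle\mathbf y,\mathsf A\mathbf y\rangle\Big\},$$
where superscripts label the chains. The first coordinates of $a$ on the first two chains are $u\nu_j/2$ and $B$. By (5.1),
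$$v_{j+1}=e^{-t/2}\Big\{v_j+\frac u4\nu_j^2+\frac u2t+\frac12\langle a,\varrho_{j+1}\rangle\Big\},$$
$$g_{j+1}=e^{-t/2}\Big\{g_j+\frac u2t_je^{-t_j}a_j+B\sigma_jw\Big\}+\Big[e^{-t/2}(ua+\varrho_{j+1})-v_{j+1}a\Big].\tag{5.5}$$
In the first identity substitute $\nu_j^2=t_j^2/2+O(t^3)$ and $e^{-t/2}(1+t/2)=1-t^2/8+O(t^3)$. Since $\kappa_\ell\ge\ell^{-2}$, this gives (5.3).

The square bracket in (5.5) is the part of $g_{j+1}$ in the new block. Using the same formula one step earlier,
$$e^{t/2}r_{j+1}=(r_j+B\sigma_jw)+\Big[e^{-t_j/2}\varrho_j+\Big(u_je^{-t_j/2}+\frac{u_{j+1}}2t_je^{-t_j}-v_j\Big)a_j\Big].$$
The two summands are orthogonal. The first has norm at most $(|r_j|-c\delta_\ell)_+$, because $\sigma_j\ge c\ell^{-1/2}$. In the second, $e^{-t_j/2}+\frac12t_je^{-t_j}=1+O(t_j^2)$. So the coefficient of $a_j$ is $O(|u_j-v_j|+|u_{j+1}-u_j|+\ell^{-2})$, and (5.4) follows. ∎

### 5.3 The algorithm and its convergence

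The absolute constants $K\ge48$ and $C_1$ are fixed in the proof below.

**Algorithm 1.** *Input:* a power of two $n\ge8$ and a target $u_*$ with $2-|u_*|\ge C_1n^{-2}$.

1. Form blocks 0 and 1.
2. For $\ell=8,16,\dots,n$, take $K\ell$ steps of scale $\ell$ with $u=u_*$.
3. For $\ell=2n,4n,\dots,2^nn$, take $K$ steps of scale $\ell$, each with $u$ equal to the current value $v_j$.
4. Append one coordinate with function $\chi_j$, and realize the construction by Lemma 9 with $x=x_j$.

Only the points $x_0,x_1,\dots$ are evaluated, so each step costs one evaluation.

**Theorem 11.** *There is an absolute constant $C$ with the following property. For every $u\in[-2,2]$ and $n\ge2$, a deterministic algorithm makes at most $Cn$ sequential evaluations and outputs $\hat x$ with $|\hat x|^2\le C\log n$ such that, with probability tending to one,*
$$|f(\hat x)-u|\le C\Big(\frac{\sqrt{2-|u|}}n+\frac1{n^2}\Big),\qquad|\nabla f(\hat x)|\le2^{-n}.$$

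**Proof.** Increasing $n$ by a bounded factor, we may assume that it is a large power of two. Let $u_*$ be the point nearest to $u$ with $2-|u_*|\ge C_1n^{-2}$, and run Algorithm 1. Until the last part of the proof, constants do not depend on $K$ or $C_1$. We use the inequalities
$$2\kappa_\ell\le\kappa_{\ell/2}\le4\kappa_\ell,\qquad\delta_{\ell/2}\le6\delta_\ell.$$

*The value.* The middle term of (5.3) is $O(\kappa_\ell)$ at the first step of a scale and zero afterwards. So in step 2 of the algorithm, after $i$ steps of scale $\ell$,
$$|v-u_*|\le e^{-i/(16\ell)}|v_{\mathrm{start}}-u_*|+C\kappa_\ell.$$
At the end of the scale the exponential factor is at most $e^{-3}<1/8$. Induction over the scales, starting from $v_1=0$, gives $|v_j-u_*|\le C\kappa_\ell$ throughout step 2.

In step 3, (5.3) gives $|v_{j+1}-v_j|\le C\kappa_\ell$ at each step. Summing over the scales,
$$|v_j-u_*|\le CK\kappa_n\le CK\big(C_1^{-1/2}+C_1^{-1}\big)\Delta.\tag{5.6}$$
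Once $K$ is fixed, choose $C_1$ so that the right side is at most $\Delta/2$. By induction, every step then has an admissible parameter.

*The gradient.* These estimates show that $|u_j-v_j|+|u_{j+1}-u_j|\le C\kappa_\ell$ at every step, including the passage from step 2 to step 3. So (5.4) becomes
$$|r_{j+1}|^2\le(|r_j|-c\delta_\ell)_+^2+C\delta_\ell^2.$$
Hence, for a large absolute constant $C_2$,
$$|r_{j+1}|\le\max\big(|r_j|-c\delta_\ell/2,\ C_2\delta_\ell\big).$$
Since $|r_2|$ is bounded, we may also assume that $|r_2|\le C_2\delta_8$. Take an integer $K\ge\max(48,10C_2/c)$. A scale that begins with $|r|\le6C_2\delta_\ell$ then ends with $|r|\le C_2\delta_\ell$, so this holds at every scale.

*The output.* At the last scale, $\ell=2^nn$. The final gradient consists of $r_j$, the square bracket in (5.5) for the last block, and the component $\nu_j$ on the appended coordinate. Each is $O(1/\ell)$, so the norm is less than $2^{-n}$ for large $n$. The value is controlled by (5.6). The number of steps is at most $3Kn$, and $|x_j|^2=\sum_it_i\le CK\log n$. Lemma 9 completes the proof. ∎

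## 6 Characterization of the cost of finding optima

**Theorem 12.** *Let $0<\epsilon,\gamma<1/2$ be fixed, and let $d\to\infty$.*

*(i) If $n+3<\max\{\gamma^{-1/2},\log_8(1/\epsilon)\}$, then for all fixed $q$ and $R$, every sequence of $(n,q,R)$-algorithms outputs an $(\epsilon,\gamma)$-minimum with probability tending to zero.*

*(ii) A deterministic algorithm making at most $C(\gamma^{-1/2}+\log(1/\epsilon))$ sequential evaluations, with output norm independent of $d$, outputs an $(\epsilon,\gamma)$-minimum with probability tending to one.*

**Proof.** For (i), if $n+3<\log_8(1/\epsilon)$, the gradient bound of Theorem 7 applies. Otherwise $\gamma<(n+3)^{-2}$. By Theorem 7 and Lemma 2, the Hessian spectrum then approaches a semicircle law with lower edge
$$-2-f(\hat x)\le-(n+3)^{-2}<-\gamma.$$
So a positive fraction of the eigenvalues lie below $-\gamma$.

For (ii), apply Theorem 11 with $u=-2$ and with $n$ so large that $2^{-n}\le\epsilon$ and $Cn^{-2}\le\gamma/2$. By Lemma 2, with probability tending to one, the number of eigenvalues below $-\gamma$ is at most one more than the number of evaluations. ∎

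**Remark 13.** The theorem holds for maxima by symmetry. For saddle points, Lemma 2 shows that the limiting fraction of negative eigenvalues is the semicircle mass below $f(\hat x)$. Theorems 7 and 11 therefore show that reaching gradient norm $\epsilon$, with that fraction prescribed to within any fixed tolerance, takes $\Theta(\log(1/\epsilon))$ evaluations as $\epsilon\to0$.

**Remark 14.** An algorithm may output any point that it has evaluated in the ball of radius $R$. Hence, with probability tending to one, none of those points has a positive definite Hessian. On this model, no sampler using a fixed number of values, gradients and Hessians in a fixed ball enters the support of the prior proposed by Roy and Bhattacharya (2020), whatever the gradient tolerance. Their experiments use deterministic objectives, a linear prior mean and the box $[-10,10]^d$, so the conclusion does not apply literally to those experiments.

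## 7 Summary and conclusion

### 7.1 The main points

For the centred squared exponential process in the high-dimensional limit, with outputs in a fixed ball, gradients and Hessians give linear convergence of the gradient and nothing faster. They bring the lower edge of the Hessian spectrum to within order $n^{-2}$ of zero and no closer. The two costs add, and parallel evaluation at any fixed number of points changes them by at most a constant factor.

The reduction in Theorem 3 is what allows the lower bounds to cover all algorithms. It needs no span condition, stability assumption or limit on computation.

### 7.2 Scope and remaining questions

The results take $d\to\infty$ first and give no explicit dimension from which they hold. They do not cover outputs whose norm grows with $d$, other covariance functions, or a linear trend. The upper bound leaves a dimension-independent number of Hessian eigenvalues uncontrolled, whereas the lower bound applies whether or not such exceptions are allowed. The optimal base of the linear convergence also remains undetermined.
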